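# A Short Privacy Proof for Empirical Risk Minimization Based on Data Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main privacy theorem of Kang et al. (2020a), which concerns stochastic gradient descent on data perturbed by Gaussian noise. That theorem cannot be proved at full strength: with a constant that is uniform over privacy budgets, or over loss functions, it is false. We prove it at the published noise level for $\epsilon=O(T\log(1/\delta))$, where $T$ is the number of iterations, with an explicit constant of order $1/G$, where $G$ is the Lipschitz constant. The proof computes one Gaussian likelihood ratio and needs no Taylor expansion, subsampling analysis or composition theorem. A lower bound shows that neither the restriction on $\epsilon$ nor the dependence on $G$ can be removed. We also give counterexamples to two claims about the 'performance improving' variant of the algorithm.

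## 1. Introduction

Machine learning models are often trained on personal records, and their parameters can leak those records. Differential privacy (DP) limits this leakage by randomizing the training procedure (Dwork & Roth, 2014). In empirical risk minimization (ERM), the noise usually enters through the output, the objective or the gradient (Chaudhuri et al., 2011; Abadi et al., 2016).

Kang et al. (2020a) put the noise on the training data instead, in an algorithm called DBDP-ERM. Their Theorem 1, which we take as the main theorem, says that this algorithm is differentially private. The only argument for it that we know is their sketch, which has three steps:

1. Linearize the gradient in the data.
2. Replace the resulting matrix by its norm.
3. Apply the moments accountant of Abadi et al. (2016).

The first two steps are approximations without error bounds. The third requires fresh noise in every round, whereas the algorithm perturbs the data only once.

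We use this single perturbation directly. Training sees only the noisy dataset, so it is enough to compare two Gaussian distributions. This is the classical argument for the Gaussian mechanism followed by post-processing, and we claim no novelty for the technique. Our contribution is to show that it recovers the published noise level, and that the unrestricted statement, which it does not recover, is false.

Section 2 fixes the setting. Section 3 gives the proof and the lower bound. Section 4 examines the two other theorems of Kang et al. (2020a). Earlier work is discussed in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Empirical Risk Minimization

A record is $z=(x,y)$, where $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{-1,+1\}$. For a dataset $D=(z_1,\dots,z_n)$ and a model $\theta\in\mathbb R^m$, the objective is

$$L(\theta)=\frac1n\sum_{i=1}^n\ell(z_i,\theta).$$

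Its minimum, when one exists, is $L^*$. The loss and its gradient in $\theta$ are defined and measurable on all of $\mathbb R^{d+1}\times\mathbb R^m$, so they can be evaluated on noisy records.

### 2.2. Differential Privacy

Two datasets are adjacent if one is obtained from the other by replacing one record.

**Definition 1.** Let $\epsilon>0$ and $0<\delta<1$. An algorithm $A$ is $(\epsilon,\delta)$-DP if, for all adjacent $D,D'$ and all measurable $S$,

$$P[A(D)\in S]\le e^\epsilon P[A(D')\in S]+\delta .$$

### 2.3. Perturbation Method

Kang et al. write the perturbation as $z_i+b$. We take it to mean that each whole record receives its own independent Gaussian vector. Remark 3 treats the other readings.

The only probabilistic estimate we need is that, for a standard normal $\xi$ and $t\ge0$, Markov's inequality gives

$$P[\xi>t]\le e^{-t^2}E[e^{t\xi}]=e^{-t^2/2}.\tag{1}$$

## 3. Privacy of Data Perturbation Based ERM

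We first recall the algorithm and the published claim, then give the proof, and finally show why its restrictions are needed.

**Algorithm 1: DBDP-ERM (Kang et al., 2020a)**

*Input:* dataset $D$, learning rate $\alpha>0$, number of rounds $T\ge1$, batch size $qn$, noise level $\sigma>0$.

1. Draw $\theta_0$ independently of the data.
2. Set $\tilde z_i=z_i+b_i$ with independent $b_i\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and let $D_{priv}=(\tilde z_1,\dots,\tilde z_n)$.
3. For $t=0,\dots,T-1$, draw a uniformly random set $B_t$ of $qn$ indices and set
$$\theta_{t+1}=\theta_t-\frac{\alpha}{qn}\sum_{i\in B_t}\nabla_\theta\ell(\tilde z_i,\theta_t).$$
4. Return $(\theta_T,D_{priv})$.

The published theorem assumes that $\ell$ is $G$-Lipschitz in $\theta$, that $\|\nabla_x\nabla_\theta\ell\|$ has infimum $I$, and that $q$ is of order $1/(qn)$. It asserts $(\epsilon,\delta)$-DP, with no upper limit on $\epsilon$, when

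$$\sigma\ge c\,\frac{G\sqrt{T\log(1/\delta)}}{\epsilon}\tag{2}$$

for some constant $c$.

### 3.1. Privacy Guarantee

**Theorem 1.** *Let $\epsilon>0$ and $0<\delta<1$. For every loss, learning rate and batch size, Algorithm 1 with noise level (2) is $(\epsilon,\delta)$-DP, provided that $c,G>0$ satisfy*

$$c^2G^2T\ge16+\frac{8\epsilon}{\log(1/\delta)}.\tag{3}$$

*In particular, for any $K>0$, the constant $c=\sqrt{16+8K}/G$ works for all $\epsilon\le KT\log(1/\delta)$.*

**Proof.** View adjacent datasets $D\ne D'$ as vectors in $\mathbb R^{n(d+1)}$, so that $\|D-D'\|^2\le 2^2+2^2=8$. Put $\mu=\|D-D'\|/\sigma$. By (2) and (3),

$$\mu^2\le\frac{\epsilon^2}{2\log(1/\delta)+\epsilon}\le\epsilon .\tag{4}$$

Let $p$ and $p'$ be the densities of $D_{priv}$ under $D$ and $D'$. At the point $D+b$, where $b=(b_1,\dots,b_n)$,

$$\log\frac{p}{p'}=\frac{\|b+D-D'\|^2-\|b\|^2}{2\sigma^2}=\mu\xi+\frac{\mu^2}{2},$$

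where $\xi=\langle b,D-D'\rangle/(\sigma\|D-D'\|)$ is standard normal. By (1) and (4),

$$\int_{\{p>e^\epsilon p'\}}p=P\Big[\xi>\frac\epsilon\mu-\frac\mu2\Big]\le\exp\Big(\frac\epsilon2-\frac{\epsilon^2}{2\mu^2}\Big)\le\delta .$$

Let $f(s)\in[0,1]$ be the probability that the output lies in $S$ when $D_{priv}=s$. The function $f$ is the same for $D$ and $D'$, because only step 2 reads the original data. Splitting the integral according to whether $p\le e^\epsilon p'$ gives

$$P[A(D)\in S]=\int fp\le e^\epsilon\int fp'+\delta=e^\epsilon P[A(D')\in S]+\delta.\qquad\blacksquare$$

**Remark 1.** The moments accountant theorem invoked by Kang et al. assumes $\epsilon<c_1q^2T$ for a constant $c_1$ (Abadi et al., 2016, Theorem 1). For $\delta\le1/2$, Theorem 1 covers this entire range, with $K=c_1/\log2$.

The constant in their sketch also depends on the loss, through $I$. Ours is absolute once $G\ge1$: for example, $c=5$ works for all $\epsilon\le T\log(1/\delta)$. None of the three published hypotheses is used in our proof.

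### 3.2. Necessity of the Restrictions

The next result is not needed for Theorem 1. It shows that the unrestricted claim fails even if $D_{priv}$ is withheld and the loss is convex in $\theta$. From now on, write $g(x)=(\cos x,\sin x)$.

**Theorem 2.** *For any $G,I>0$ there is a smooth loss, linear and $G$-Lipschitz in $\theta$, with $\inf\|\nabla_x\nabla_\theta\ell\|=I$ and the following property. Fix $n,q,T,\sigma,\epsilon$, the law of $\theta_0$, and $\delta\le q/4$. If $\theta_T$ is $(\epsilon,\delta)$-DP for every learning rate $\alpha$, then*

$$\sigma^2\ge\frac1{2(\epsilon+\log(4n))}.\tag{5}$$

**Proof.** Take $d=1$ and $\theta=(u,v)\in\mathbb R\times\mathbb R^2$. Let $h(x)=e^{-1/x}$ for $x>0$ and $h(x)=0$ otherwise. With $\gamma=G/\sqrt2$, define

$$\ell(z,\theta)=\gamma\,u\,h(x)+\gamma\,\langle v,g(Ix/\gamma)\rangle .\tag{6}$$

Then $\|\nabla_\theta\ell\|^2=\gamma^2(h(x)^2+1)\le G^2$. Also $\|\nabla_x\nabla_\theta\ell\|^2=\gamma^2h'(x)^2+I^2$, whose minimum is $I^2$.

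The first coordinate of the final model is

$$u_T=u_0-\alpha W,\qquad W=\frac{\gamma}{qn}\sum_{t<T}\sum_{i\in B_t}h(\tilde x_i)\ge0,$$

and $W$ does not depend on $\alpha$. As $\alpha\to\infty$, the indicator of $\{u_T<-\sqrt\alpha\}$ converges pointwise to that of $\{W>0\}$. Privacy and bounded convergence therefore give, for adjacent $D,D'$,

$$P_D[W>0]\le e^\epsilon P_{D'}[W>0]+\delta .\tag{7}$$

We have $W>0$ exactly when some sampled record has a positive noisy feature. Let $\rho\ge q$ be the probability that a given index is ever sampled. Let every feature of $D'$ equal $-1$, and obtain $D$ by changing $x_1$ to $+1$. Sampling is independent of the noise, so

$$P_D[W>0]\ge\rho/2,\qquad P_{D'}[W>0]\le n\rho\,e^{-1/(2\sigma^2)},$$

where the second bound uses (1) and a union bound. Since $\delta\le\rho/4$, inequality (7) yields $1/4\le n\,e^{\epsilon-1/(2\sigma^2)}$, which is (5). $\blacksquare$

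If $D_{priv}$ is released, as it is in Algorithm 1, then (5) is necessary for every loss and every fixed $\alpha$. To see this, apply the last paragraph of the proof to the event that some noisy feature is positive, with $\rho$ replaced by $1$.

**Remark 2.** The published claim places no condition on $\alpha$. Taking equality in (2), Theorem 2 therefore forces

$$c^2G^2T\ge\frac{\epsilon^2}{2\log(1/\delta)\,(\epsilon+\log(4n))}\qquad(\delta\le q/4).\tag{8}$$

Letting $G\to0$ shows that $c$ must grow at least like $1/G$. Letting $\epsilon\to\infty$ shows that no constant serves all budgets, even for one fixed loss.

For $\epsilon\ge\max\{\log(4n),\log(1/\delta)\}$, the right side of (8) is at least $\epsilon/(4\log(1/\delta))$, while the right side of (3) is at most $24\epsilon/\log(1/\delta)$. In this range, the constant supplied by (3) is within a factor of $10$ of the best possible.

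Nor can (2) be multiplied by $n^{-a}$ for any $a>0$. With $\delta=q/4$ and $c,G,I,T,\epsilon$ fixed, the resulting noise violates (5) for large $n$.

**Remark 3.** There are two other readings of $z_i+b$.

*One noise vector is shared by all records.* Then $D_{priv}$ reveals $z_1-z_2$ exactly, so the algorithm is not private for $n\ge2$.

*Only the features are perturbed.* Theorem 1 and its proof then apply unchanged to adjacent datasets with equal labels.

They also apply to $\theta_T$, for all adjacent datasets, when the loss depends on a record only through $yx$, as in logistic regression. Indeed, training then sees only the vectors $y_ix_i+y_ib_i$, and the $y_ib_i$ are again independent $\mathcal N(0,\sigma^2\mathrm{Id})$ vectors.

For general losses, the labels are not protected. Replace $h(x)$ by $h(y)$ in (6), let all labels of $D'$ be $-1$, and flip one to obtain $D$. Then (7) reads $\rho\le\delta$, which fails for $\delta<q$ whatever $\sigma$ is.

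## 4. The Performance Improving Method

Kang et al. (2020a) state two further theorems about a variant, their Algorithm 2. It starts from a model fitted to the original data. We take this to be an exact minimizer of $L$, which their algorithm expressly allows.

In each of $T\ge1$ rounds, the variant samples one record $z_t$, uses an influence test to decide whether to perturb it, and takes a gradient step on the result. The noise level is scaled using $w_t=\|\nabla_x\nabla_\theta\ell(z_t,\theta_t)\|$, and the last iterate is $\theta_{priv}$. The results below hold for every test and every noise level.

### 4.1. Privacy Guarantees

Their Theorem 2 claims privacy for Lipschitz losses. The obstruction is that the starting point already depends on the data.

**Theorem 3.** *There is a smooth $4$-Lipschitz loss with $w_t\ge1$ for which $\theta_{priv}$ is not $(\epsilon,\delta)$-DP for any $\epsilon>0$ and $\delta<1$, whatever $n$, $T$ and $\alpha$ are. On the two datasets that witness this, the Hessian at the starting point is positive definite.*

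**Proof.** Take $d=1$, $\theta=(u,v)\in\mathbb R\times\mathbb R^2$ and

$$\ell(z,\theta)=\cos^2u-\sin x\sin u+2\sqrt{1+\|v\|^2}+\langle v,g(x)\rangle .$$

Here $|\partial_u\ell|\le2$, $\|\nabla_v\ell\|\le3$ and $w_t\ge\|g'\|=1$. Consider the two datasets with the same labels, $x_1=\pm1$ and $x_2=\dots=x_n=0$. Put $a=\sin(x_1)/n$.

The part of $L$ involving $v$ is coercive and has positive definite Hessian. The part involving $u$ is $1-\sin^2u-a\sin u$. It is strictly concave in $\sin u$, so comparing the endpoints shows that it is minimized exactly when $\sin u=x_1$. Its second derivative in $u$ at such a point is $2+|a|>0$.

At a minimizer we thus have $\cos u=0$, so

$$\partial_u\ell=-\cos u\,(2\sin u+\sin x)=0$$

for every $x$, noisy or not. Hence $u$ never moves, and the output reveals $x_1=\sin u$ with probability one. $\blacksquare$

### 4.2. Utility

Their Theorem 3 assumes a smooth loss, a $\lambda$-strongly convex objective, and a learning rate equal to the inverse of the smoothness constant. Its statement, their equation (17), bounds the expected excess risk by

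$$O\big(mG^2\log(1/\delta)\log(n)/\epsilon^2\big).$$

The conclusion of its proof, their equation (20), has a further factor $n^{-2}$.

No function on $\mathbb R^m$ is both Lipschitz and strongly convex. We therefore read $G$ as a gradient bound on a region containing the iterates.

**Theorem 4.** *Under these assumptions, $L(\theta_{priv})-L^*\le G^2/(2\lambda)$. This gives the bound without $n^{-2}$ whenever $\epsilon^2\le m\log(1/\delta)\log n$. The bound with $n^{-2}$ is false.*

**Proof.** By strong convexity,

$$L^*\ge L(\theta)+\min_s\Big\{\langle\nabla L(\theta),s\rangle+\frac\lambda2\|s\|^2\Big\}=L(\theta)-\frac{\|\nabla L(\theta)\|^2}{2\lambda}.$$

Taking $\theta=\theta_{priv}$ proves the upper bound.

For the counterexample, let $\ell(z,\theta)=\frac12\|\theta-g(x)\|^2$ with $\theta\in\mathbb R^2$. Let $n$ be even, with half of the features equal to $1$ and half equal to $-1$. The smoothness constant, $\lambda$, $\alpha$ and $w_t$ all equal $1$, and $G=2$ on the unit disc. The minimizer is $\theta^*=(\cos1,0)$.

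Every step sends the model to $g(\tilde x)$, where $\tilde x$ is the possibly perturbed feature. This point lies on the unit circle, so

$$L(\theta_{priv})-L^*=\tfrac12\|\theta_{priv}-\theta^*\|^2\ge\tfrac12(1-\cos1)^2>0.1 .$$

For fixed $\epsilon$ and $\delta$, the bound with $n^{-2}$ tends to zero as $n\to\infty$, a contradiction. $\blacksquare$

The gap in the published argument is its equation (18), which uses the full gradient although each round samples a single record.

*Table 1. Status of the claims in Kang et al. (2020a).*

| Published claim | What we prove | What we refute |
|---|---|---|
| Theorem 1: privacy of DBDP-ERM | The claim for $\epsilon\le KT\log(1/\delta)$, with $c=\sqrt{16+8K}/G$ | A constant uniform in $\epsilon$ or in $G$ |
| Theorem 2: privacy of the variant | — | The claim, at every noise level |
| Theorem 3: utility of the variant | Their (17), for $\epsilon^2\le m\log(1/\delta)\log n$ | Their (20) |

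## 5. Related Work

The Gaussian mechanism goes back to Dwork et al. (2006). Its likelihood ratio proof and the post-processing principle appear in Dwork & Roth (2014, Appendix A and Proposition 2.1), and our proof of Theorem 1 combines the two. A variance with an additive $\epsilon$ term, as in (4), was used by Kifer et al. (2012). Balle & Wang (2018) and Zhao et al. (2019) showed that Gaussian noise of order $1/\epsilon$ is insufficient for large $\epsilon$. Theorem 2 carries this obstruction over to the final model of DBDP-ERM.

The closest earlier work on data perturbation is Fukuchi et al. (2017). They derive local privacy of the noisy records from the Gaussian mechanism, which is the observation behind Theorem 1. They also obtain stronger privacy for the model when the loss is quadratic. Kang et al. (2020b) study noise on the features alone. The revised version of the source paper (Kang et al., 2023) perturbs gradients instead of data, and our statements concern the 2020 version.

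The proof of Theorem 2 adapts two ideas from the study of gradient perturbation. Annamalai (2024) designs a loss that stores the relevant information in the last iterate. Chua et al. (2024) and Ertan & van Dijk (2026) obtain lower bounds for shuffled training by detecting one shifted Gaussian among many.

## 6. Conclusions

The privacy of DBDP-ERM follows from one comparison of Gaussian densities, made before training begins. This proves the published noise bound for $\epsilon=O(T\log(1/\delta))$, with a constant of order $1/G$ and without the published assumptions on the loss or the batch size. It falls short of the unrestricted statement, which Theorem 2 shows to be false. The argument does not extend to the performance improving variant, whose starting point can disclose a record.
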